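\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Good}{\mathcal{G}}
\allowdisplaybreaks

\title{The Optimal Regret of Collaborative Heterogeneous Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Chawla, Vial, Shakkottai and Srikant, each of $N$ gossiping agents
learns one of $M$ bandits with $K$ arms, without knowing who else is learning the same
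one. Their group regret bound is $O((MK+NM)\Delta^{-1}\log T)$ for large $T$, where
$\Delta$ is the smallest arm gap. We give an algorithm with one-bit messages that
improves the coefficient of $\log T$ in their bound for every agent. When the best arms
are distinct, its group regret for large $T$ is
\[
O\Big(\big(MK+M^{3/2}\sqrt N+N\sqrt M\big)\Delta^{-1}\log T\Big).
\]
For small $\Delta$, we show that all three terms are necessary, even with unlimited
communication. The matching bounds extend to larger gaps, shared best arms and partial
knowledge of contexts. For Gaussian rewards, a variant of the algorithm attains the
exact optimal coefficient of $\log T$ on every instance.
\end{abstract}

\section{Introduction}
Agents who face the same multi-armed bandit (MAB) can divide the exploration among
themselves. Chawla, Vial, Shakkottai and Srikant \cite{CVSS} asked how much of this
benefit survives when $N$ agents are spread over $M$ different $K$-armed bandits and the
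assignment is hidden. In their \emph{context unaware} scenario, an agent does not know
who shares its bandit. In their \emph{partially context aware} scenario, it knows $r-1$
agents who do. We regard the first scenario as the case $r=1$ of the second.

In the main theorem of \cite{CVSS}, each agent pays for its share of the $K$ arms, and
then pays for testing the best arm of every other bandit. If all gaps are at least
$\Delta$, the resulting group regret has a coefficient of $\log T$ of order
$(MK+NM/r)/\Delta$. The lower bounds of \cite{CVSS} give $MK/\Delta$ and, for $r=1$,
$N\Delta$. The cost of not knowing the assignment was thus left between $N\Delta$ and
$NM/\Delta$. This paper determines it.

\medskip\noindent{\bf Problem Motivation:}
Suppose that the agents are users of a recommendation service and the bandits are their
tastes. If there are about as many tastes as items, trying the favorite item of every
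taste costs as much as learning alone, and the bound above shows no gain from
collaboration. However, one item can rule out many tastes: if they all rate it highly
and the user dislikes it, the user has none of them. We show that such tests are always
plentiful enough to reduce the average number of tests from $M$ to order $\sqrt M$,
provided that the favorites are distinct. To use them, the other users must measure
their own ratings more precisely than they otherwise would. This adds a new term to the
regret, which turns out to be unavoidable.

\subsection{Key Contributions}
{\bf Algorithm:}
Algorithm \ref{alg:main} covers both scenarios. It uses the gossip model and the
communication times of \cite{CVSS}, with one bit per message. It does not need their
assumption that each best arm initially belongs to the ``sticky set'' of a suitable
agent.

\medskip\noindent{\bf Upper bounds:}
Theorem \ref{thm:main} is a finite-time bound for each agent. Its coefficient of
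$\log T$ improves those of \cite[Theorems 1 and 4]{CVSS} term by term, at the price of
a larger additive constant. If no arm is best for more than $q$ bandits, the group
regret for large $T$ is $O(\Psi(\Delta,q)\log T)$ (Corollary \ref{cor:group}), where
\begin{equation}\label{eq:psi}
\Psi(\Delta,q)=\frac1\Delta\left(MK+M^2\min\Big\{\sqrt{\frac{N}{Mr}},\frac1\Delta\Big\}
+\frac Nr\big(\sqrt M+q\big)\right).
\end{equation}

\medskip\noindent{\bf Lower bounds:}
Theorem \ref{thm:worst} shows that \eqref{eq:psi} is the optimal worst-case rate,
jointly in $N,M,K,r,q$ and $\Delta$. It assumes $K\ge M$ and that the numbers of agents
per bandit are not known exactly. For example, let $K=M$, $N=M^2$ and $q=r=1$. The
results of \cite{CVSS} place the rate between $M^2/\Delta$ and $M^3/\Delta$, and the
answer is $M^{5/2}/\Delta$.

\medskip\noindent{\bf Exact constant:}
With a different exploration rule, Algorithm \ref{alg:main} has asymptotically optimal
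group regret on every Gaussian instance (Theorems \ref{thm:exact} and \ref{thm:lower}).
For almost every choice of the arm means, the optimal coefficient stays bounded as $N$
grows (Proposition \ref{prop:generic}).

\subsection{Related Work}
The closest work is \cite{CVSS}, whose bounds are the best we know of for this model.
It builds on the gossip algorithms of \cite{SGS,CSGS} for a single bandit, whose
asymptotic optimality is studied in \cite{NGR}. Yash, Ghosh and Karamchandani
\cite{YGK} consider best arm identification with the same cluster structure, a central
learner and a known separation parameter. Their BAI-Cl algorithm also has agents test
the $M$ best arms, and they prove a variant order-optimal for constant $M$.
Latent clusters with a central learner were studied earlier by Maillard and Mannor
\cite{MM}, and by Pal et al.\ \cite{PSSJ}, who obtain regret of order $\sqrt T$ by
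matrix completion. The clustered agents of \cite{Xu} seek a single arm that is best on
average, which is a different objective.

Several of our tools come from elsewhere. The program defining the exact constant is
the Graves--Lai bound \cite{GL} for this model. Centralized algorithms attaining such
bounds under regularity conditions appear in \cite{GL,CMP,LS17,DM}. We take the scheme
of estimating, verifying and falling back on a safe algorithm from \cite{LS17,DM}; see
also \cite{Kar}. Quantized statistics are sent bit by bit in \cite{BP}. The term
$\sqrt M$ is inspired by Kushilevitz, Linial, Rabinovich and Saks \cite{KLRS}. They
proved that in any family of $M$ distinct binary vectors, $O(\sqrt M)$ coordinates
suffice on average to tell a member from all the others, and that this is tight. Our
point--line instance adapts their finite geometry example. Their upper bound does not
apply directly here, since our vectors are real and unknown, and the price of a
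coordinate depends on who samples it. The main new ingredients are the allocation of
Section \ref{sec:witness} and the lower bounds that match it.

\section{Problem Setup}
Let $N>M\ge2$ and $K\ge2$. The agents are partitioned into \emph{teams} of size
$r\ge1$, and each agent knows its own team. A partition $\{\I_m\}_{m\in[M]}$ of $[N]$
is \emph{admissible} if every $\I_m$ is a union of teams and
$c_1N/M\le|\I_m|\le c_2N/M$, where $0<c_1\le1\le c_2$ are constants. The agents in
$\I_m$ learn bandit $m$, whose arm means are $\mu_{m,k}\in[0,1]$. At each time
$t\in[T]$, every agent plays an arm and observes its mean plus independent
$1$-subgaussian noise. Agents know $N,M,K,c_1,c_2$, their own index and the horizon
$T\ge2$ (the UCB index of \cite{CVSS} also uses $T$). They know neither the means nor
the admissible partition.

After playing, an agent may make an \emph{information pull}: it contacts another agent,
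chosen uniformly and independently, who replies with at most $\lceil\log_2K\rceil$
bits. As in the algorithms of \cite{CVSS}, we pull only at the \emph{communication
times} $A_j=\lceil j^\beta\rceil$, $j\in\mathbb N$. Any fixed $\beta\ge1$ is allowed.

Bandit $m$ has a unique best arm $a_m$, with mean $v_m$. Write
\[
\Delta_{m,k}=v_m-\mu_{m,k},\qquad \Delta=\min_m\min_{k\ne a_m}\Delta_{m,k},\qquad
\B=\{a_m:m\in[M]\},\qquad \B^{(-m)}=\B\setminus\{a_m\}.
\]
Different bandits may share a best arm, or even coincide. If agent $i\in\I_m$ plays arm
$k$ a total of $T^{(i)}_k$ times, its regret is $R_T^{(i)}=\sum_k\Delta_{m,k}T^{(i)}_k$.
The group regret is $\Reg(T)=\sum_iR^{(i)}_T$. We also set
\[
n=\max\{r,\,c_1N/M\},\qquad \kappa=\sqrt{n/r}\ge1 .
\]
Every class of an admissible partition has at least $n$ agents.

We represent an instance by the $N\times K$ matrix $\theta$ with
$\theta^{(i)}_k=\mu_{m,k}$ for $i\in\I_m$. For the given teams, let $\overline\Theta$
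be the compact set of matrices in $[0,1]^{N\times K}$ whose rows are constant on the
classes of some admissible partition. The set of instances $\Theta$ consists of those
in which every row has a unique maximum. We write $a^{(i)}$ and $\Delta^{(i)}_k$ for
the best arm and the gaps of row $i$ of $\theta$. The vector of best arms is
$a(\theta)$, and the smallest gap is $\Delta(\theta)$. An \emph{allocation} is a matrix
$x\in[0,\infty)^{N\times K}$. It defines
\[
\langle d,e\rangle_x=\sum_{i,k}x^{(i)}_kd^{(i)}_ke^{(i)}_k,\qquad
\|d\|_x^2=\langle d,d\rangle_x .
\]

\section{Algorithm with Witness Arms}
\subsection{Key Algorithmic Principles}
{\bf Guess, then verify -}
A guess of the instance that is right with probability $1-o(1)$ costs only $o(\log T)$
regret. The leading term is the cost of confirming the guessed best arms with error
probability $1/T$. For this, agent $i$ plays arm $k$ about $x^{(i)}_k\log T$ times,
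where $x$ is a certificate in the following sense.

\begin{definition}
Let $\eta\ge0$. An allocation $x$ is an \emph{$\eta$-certificate} for $\theta\in\Theta$
if $\|\theta-\lambda\|_x^2\ge2$ for every $\lambda\in\Theta$ with
$a(\lambda)\ne a(\theta)$ and $\Delta(\lambda)\ge\eta$.
\end{definition}

\noindent{\bf Rules -}
A \emph{rule} is a deterministic map that takes an instance and returns an allocation,
or fails. The algorithm takes a rule as input. All ties are broken in a fixed way, so
agents with the same data compute the same allocation.

\medskip\noindent{\bf Signalling by gossip -}
A \emph{window} is a block of $NH$ consecutive communication times, with $H$ defined
below, which is owned by one agent. Every agent pulls at each of these times. All
replies are $0$, except that the owner may \emph{signal} by replying $1$ throughout the
window. An agent \emph{hears} the signal if it receives a $1$. A signal can be missed,
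but it is never heard unless it was sent.

\subsection{Algorithm Description}
Set
\[
H=1+\lceil(\log T)^{1/8}\rceil,\qquad
b=K\lceil\log_2(H^3+1)\rceil+\lceil\log_2N\rceil .
\]
Algorithm \ref{alg:main} runs four stages on a deterministic schedule. A stage made of
windows uses the first communication times after the previous stage, and ends with its
last window. Whenever no arm is prescribed, the agent plays its \emph{default arm},
which is an arm with the largest rounded mean from Stage 1. Execution stops at time $T$.

\begin{algorithm}[t]
\caption{(at agent $i$)}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} horizon $T$, parameter $\beta$, a rule.
\STATE {\bf Stage 1 (estimate; $KH^7$ steps).} Play each arm $H^7$ times. Clip the
sample means to $[0,1]$ and round them to the nearest multiples of $H^{-3}$, obtaining
the row $\tilde\theta^{(i)}$.
\STATE {\bf Stage 2 (share; $2Nb$ windows).} Encode $\tilde\theta^{(i)}$ and the
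smallest index in the team of $i$ in $b$ bits. Each agent owns two windows per bit, and
signals in the first if the bit is $0$ and in the second if it is $1$.
\IF{every bit of every other agent was heard}
\STATE Let $\hat\theta\in\overline\Theta$ minimize $\|\hat\theta-\tilde\theta\|_\infty$.
\STATE Become \emph{ready} if $\hat\theta\in\Theta$ and the rule applied to $\hat\theta$
returns $x$ with all entries at most $H^3$.
\ENDIF
\STATE {\bf Stage 3 (verify; $5KH^{11}$ steps).} If ready, play each arm $k$ exactly
\[
s^{(i)}_k=H^7+\big\lceil(1-1/H)^{-2}x^{(i)}_k\log T\big\rceil
\]
times, and let $\bar\theta^{(i)}_k$ be the mean of these new samples. \emph{Pass} if
ready and
\[
\sum_kx^{(i)}_k\big(\bar\theta^{(i)}_k-\hat\theta^{(i)}_k\big)^2\le\frac{2}{NH^2}.
\]
\STATE {\bf Stage 4 (vote; $N$ windows).} Each agent owns one window, and signals in it
if it passed.
\IF{agent $i$ passed and heard every other agent in Stage 4}
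\STATE \emph{Commit}: play the best arm of $\hat\theta^{(i)}$ from now on.
\ELSE
\STATE Run UCB on all $K$ arms, discarding earlier samples.
\ENDIF
\end{algorithmic}
\end{algorithm}

Stage 3 is long enough, since $H\ge2$ and $\log T\le H^8$ give $s^{(i)}_k\le5H^{11}$.
In the last line, UCB adds the bonus $\sqrt{4\log T/s}$ to the sample mean of an arm
with $s$ samples. By \cite[Theorem 7.1]{LS}, its expected regret over at most $T$ steps
on bandit $m$ is at most
\begin{equation}\label{eq:ucb}
3\sum_k\Delta_{m,k}+\sum_{k\ne a_m}\frac{16\log T}{\Delta_{m,k}}\le\frac{19KH^8}{\Delta}.
\end{equation}

\subsection{The Witness Rule}\label{sec:witness}
In this subsection, all means and gaps are those of the instance given to the rule.
Choose an admissible partition representing it, and number the bandits so that
$v_1\ge\dots\ge v_M$.

\medskip\noindent{\bf Rivals:}
Bandit $h$ is a \emph{rival} of bandit $m$ if
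\begin{equation}\label{eq:rival}
a_h\ne a_m,\qquad \Delta_{h,a_m}\le\kappa\Delta,\qquad \mu_{h,a_m}\ge v_m-\Delta/2 .
\end{equation}

\noindent{\bf Hubs:}
For $m=1,\dots,M$ in turn, let $U_m$ be the set of rivals of $m$ that do not lie in
$U_l$ for any hub $l<m$. Declare $m$ a \emph{hub} if $|U_m|\ge\sqrt M$.

\medskip\noindent{\bf Witness arms:}
Form $W_m\subset\B^{(-m)}$ by selecting one arm for each rival $h$ of $m$. If
$h\in U_l$ for a hub $l<m$ with $a_l\ne a_m$, select $a_l$. Otherwise select $a_h$.

\medskip\noindent{\bf Allocation:}
For $i\in\I_m$, the rule returns $x^{(i)}_k=x_{m,k}$, where
\begin{equation}\label{eq:alloc}
x_{m,k}=\begin{cases}
32/\Delta^2, & k=a_m,\\
32/(r\Delta_{m,k}^2), & k\in W_m,\\
32/(r\max\{\Delta_{m,k},\kappa\Delta\}^2), & k\in\B^{(-m)}\setminus W_m,\\
4/(n\Delta_{m,k}^2), & k\notin\B .
\end{cases}
\end{equation}

\subsection{Regret Guarantee}
\begin{theorem}\label{thm:main}
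Let all agents run Algorithm \ref{alg:main} with the witness rule, on any instance and
with any horizon $T\ge2$. Put $\rho=\max\{\kappa,\kappa^2\Delta\}$. There are numbers
$u_1,\dots,u_K\ge0$ with $\sum_ku_k\le M$, depending on the instance and on $T$, such
that for all $m\in[M]$ and $i\in\I_m$,
\[
\E[R^{(i)}_T]\le\left(\frac5n\sum_{k\ne a_m}\frac1{\Delta_{m,k}}
+\frac{34}{r}\min\Bigg\{\sum_{k\in\B^{(-m)}}\frac1{\Delta_{m,k}},\
\frac{M/\rho+2\sqrt M+u_{a_m}}{\Delta}\Bigg\}\right)\log T+g .
\]
Here $g=C_\beta(NK/\Delta)^{14\beta}$, and $C_\beta$ depends only on $\beta$.
\end{theorem}

\noindent{\bf Remarks:}

\smallskip\noindent{\bf 1. Comparison with \cite{CVSS} -}
In \cite[Theorem 1]{CVSS}, the term $\Delta_{m,k}^{-1}\log T$ has weight $4\alpha>40$
whenever $k$ is in $\B^{(-m)}$ or in the agent's sticky set. To meet their assumption
with probability $1-\gamma$, the sticky sets are drawn at random with size at least
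$(K/n)\log(M/\gamma)$. An arm outside $\B$ then has average weight more than $27/n$.
Using only the first entry of the minimum, our weights are at most $39$ and $5/n$,
respectively. For $r>1$, \cite[Theorem 4]{CVSS} charges $4\alpha$ for each of the
$\lceil M/r\rceil+1$ largest inverse gaps, in addition to the sticky set. This exceeds
$\frac{34}r\sum_{k\in\B^{(-m)}}\Delta_{m,k}^{-1}$. The improvement in order comes from
the second entry of the minimum.

\smallskip\noindent{\bf 2. Exceptional bandits -}
At most $\sqrt M$ arms have $u_k\ge\sqrt M$. Exceptions cannot be excluded: on some
instances with distinct best arms, every team of one bandit must pay order
$(M/\Delta)\log T$ (Theorem \ref{thm:worst}(ii)).

\smallskip\noindent{\bf 3. Communication and other costs -}
Each agent makes at most $N^2H(2b+1)$ one-bit pulls. For fixed $N$ and $K$, this is
$O((\log T)^{1/8}\log\log T)$, against about $T^{1/\beta}$ pulls in \cite{CVSS}. On the
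other hand, our messages encode estimates rather than arm recommendations, and $g$ is a
polynomial of higher degree than the additive term of \cite[Theorem 1]{CVSS}. We claim
no improvement for short horizons, and we do not study running time.

\smallskip\noindent{\bf 4. Group regret -}
Summing over the agents gives the rate \eqref{eq:psi}.

\begin{corollary}\label{cor:group}
If no arm is best for more than $q$ bandits, then under the witness rule
\[
\E[\Reg(T)]\le\left(\frac{5MK}{c_1}
+\frac{34M^2}{c_1}\min\Big\{\sqrt{\frac N{Mr}},\frac1\Delta\Big\}
+\frac{34N}{r}\big(2\sqrt M+c_2q\big)\right)\frac{\log T}{\Delta}+Ng .
\]
\end{corollary}

\subsection{Proof Sketch (Theorem \ref{thm:main})}
The full proof is in Appendix \ref{app:main}. Its core is that \eqref{eq:alloc} is a
$0$-certificate. Suppose that an agent is guessed to learn bandit $m$ but has a
different best arm. At least $n$ agents share its true means, so the test can succeed
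only if these means are close to those of some guessed bandit $h$. The third line of
\eqref{eq:alloc} exposes the error unless $h$ is a rival of $m$.

If $h$ is also a rival of a hub $l<m$, then arm $a_l$ has mean nearly $v_l\ge v_m$, or
more, under $h$. Under $m$ its mean is at most $v_m-\Delta$, provided $a_l\ne a_m$.
Hence this one arm excludes all of $U_l$. There are at most $\sqrt M$ hubs, and they
leave fewer than $\sqrt M$ rivals of any other bandit uncovered.

\section{Asymptotically Optimal Algorithm}
The witness rule is optimal in the worst case, but a given instance may have a cheaper
certificate. The instances that cannot be told from $\theta$ by playing best arms, and
yet require different play, are
\[
\Conf(\theta)=\big\{\lambda\in\Theta:\ a(\lambda)\ne a(\theta),\
\lambda^{(i)}_{a^{(i)}}=\theta^{(i)}_{a^{(i)}}\text{ for all }i\big\}.
\]
The Graves--Lai constant of the model is the following infimum over allocations $y$:
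\begin{equation}\label{eq:cstar}
C^*(\theta)=\inf\Big\{\sum_{i,k}y^{(i)}_k\Delta^{(i)}_k:\
\|\theta-\lambda\|_y^2\ge2\text{ for all }\lambda\in\Conf(\theta)\Big\}.
\end{equation}
Given $\hat\theta$ with gaps $\hat\Delta^{(i)}_k$, the \emph{cheapest rule} minimizes
$\sum_{i,k}x^{(i)}_k\hat\Delta^{(i)}_k$ over the $(1/H)$-certificates for $\hat\theta$
with entries at most $H^3$. This set is compact. If it is empty, the rule fails.

\subsection{Regret Guarantee}
\begin{theorem}\label{thm:exact}
For every $\theta\in\Theta$, Algorithm \ref{alg:main} with the cheapest rule satisfies
\[
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\le C^*(\theta)<\infty .
\]
\end{theorem}

Unless two means coincide exactly, $C^*$ has a bound that does not involve $N$.

\begin{prop}\label{prop:generic}
Let $\sigma=\min\{|\mu_{h,a_m}-v_m|:a_h\ne a_m\}$, with $\min\emptyset=\infty$. If
$\sigma>0$, then
\[
C^*(\theta)\le\frac{2c_2}{c_1}\sum_m\sum_{k\ne a_m}
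\frac{\Delta_{m,k}}{\min\{\Delta_{m,k},\sigma\}^2}.
\]
\end{prop}

The instances in \cite[Theorem 8]{CVSS}, whose regret is $\Omega(N\log T)$, have
$\sigma=0$. For fixed means, Proposition \ref{prop:generic} shows that such a
coincidence is necessary for the coefficient to be unbounded in $N$.

\subsection{Proof Sketch (Theorem \ref{thm:exact})}
We do not rely on continuity of $C^*$. Instead, we take a feasible point of
\eqref{eq:cstar}, enlarge it slightly, and put weight $H^3$ on the best arms, which
costs no regret. An alternative that this weight does not exclude is within
$O(H^{-3/2})$ of $\theta$ on the best arms. Its gaps are at least $1/H$, so it can be
moved into $\Conf(\theta)$ without changing its own best arms. The enlarged allocation
is therefore a certificate for every accurate estimate of $\theta$. Appendix
\ref{app:exact} gives the details and proves Proposition \ref{prop:generic}.

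\section{Lower Bounds}
In this section the noise is standard Gaussian. Following \cite{CVSS}, call a policy
\emph{uniformly efficient} if its expected group regret is $o(T^\gamma)$ for every
instance and every $\gamma>0$. The policy may know $T$ and all the teams, and may
communicate without restriction. Both theorems are proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Every uniformly efficient policy satisfies
$\liminf_{T\to\infty}\E[\Reg(T)]/\log T\ge C^*(\theta)$ for all $\theta\in\Theta$.
Consequently, under the cheapest rule, $\E[\Reg(T)]/\log T\to C^*(\theta)$.
\end{theorem}

The next theorem assumes that the size constraints leave room to move one team out of a
balanced partition. The proof of \cite[Theorem 8]{CVSS} uses the same kind of move.

\begin{theorem}\label{thm:worst}
Let $K\ge M$, $q\in[M]$ and $0<\delta\le1/2$. Suppose that $N/M$ is a multiple of $r$,
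that $c_1N/M\le N/M-r$, and that $N/M+r\le c_2N/M$.
\begin{enumerate}
\item[(i)] There is an instance $\theta$ with $\Delta\ge\delta$, in which no arm is best
for more than $q$ bandits, such that $C^*(\theta)\ge\Psi(\delta,q)/91$.
\item[(ii)] There is an instance with $\Delta=\delta$ and distinct best arms, and a
bandit $m$, such that for every uniformly efficient policy and every team
$Z\subset\I_m$,
\[
\liminf_{T\to\infty}\frac{\sum_{i\in Z}\E[R^{(i)}_T]}{\log T}\ge\frac{M-1}{2\delta}.
\]
\end{enumerate}
\end{theorem}

Since $\Psi$ decreases in its first argument, part (i) and Theorem \ref{thm:lower} show
that the coefficient in Corollary \ref{cor:group} is optimal over this class of
instances, up to a factor depending only on $c_1$ and $c_2$.

\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first show that the witness sets are small and that they give a certificate. We then
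bound the regret of Algorithm \ref{alg:main} for a general rule, and combine the two.

\subsection{Intermediate Results on the Witness Rule}
Here $\theta$ denotes the input of the rule, with the notation of Section
\ref{sec:witness}.

\begin{lemma}\label{lem:count}
Let $w_k$ be the sum of $|U_l|$ over the hubs $l$ with $a_l=k$. Then $\sum_kw_k\le M$,
and $|W_m|\le2\sqrt M+w_{a_m}$ for every $m$.
\end{lemma}
\begin{proof}
The sets $U_l$ of the hubs are disjoint subsets of $[M]$, each of size at least
$\sqrt M$. Hence $\sum_kw_k\le M$, and there are at most $\sqrt M$ hubs. In particular,
at most $\sqrt M$ arms enter $W_m$ as the best arm of an earlier hub.

Any remaining rival $h$ of $m$ is of one of two kinds. Either $h\in U_l$ for a hub
$l\le m$ with $a_l=a_m$, or $m$ is not a hub and $h\in U_m$. There are at most
$w_{a_m}$ rivals of the first kind and fewer than $\sqrt M$ of the second.
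\end{proof}

\begin{prop}\label{prop:cert}
The allocation \eqref{eq:alloc} is a $0$-certificate for $\theta$.
\end{prop}
\begin{proof}
Let $\lambda\in\Theta$ satisfy $\|\theta-\lambda\|_x^2<2$. Fix $m$ and $i\in\I_m$, and
let $\nu$ be row $i$ of $\lambda$. We must show that the best arm of $\nu$ is $a_m$.

For $h\in[M]$, put $Q_h=\sum_kx_{h,k}(\nu_k-\mu_{h,k})^2$. Every member of the team of
$i$ contributes $Q_m$ to $\|\theta-\lambda\|_x^2$, so $Q_m<2/r$. At least $n$ agents
have row $\nu$ in $\lambda$, and one of them contributes less than $2/n$. Hence
$Q_h<2/n$ for some $h$, which we now fix.

The second line of \eqref{eq:alloc} is at least the third. Bounding the individual
terms of $Q_h$ and $Q_m$, and using $n=\kappa^2r$, we obtain
\begin{align}
&|\nu_{a_h}-v_h|<\Delta/4,\qquad |\nu_{a_m}-v_m|<\Delta/4, \label{eq:a}\\
&|\nu_k-\mu_{h,k}|<\tfrac14\max\{\Delta_{h,k}/\kappa,\Delta\}\le\tfrac14\Delta_{h,k}
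 &&(k\in\B^{(-h)}),\label{eq:b}\\
&|\nu_k-\mu_{h,k}|<\Delta_{h,k}/\sqrt2<\tfrac34\Delta_{h,k} &&(k\notin\B),\label{eq:c}\\
&|\nu_k-\mu_{m,k}|<\tfrac14\max\{\Delta_{m,k},\kappa\Delta\}
 &&(k\in\B^{(-m)}),\label{eq:d}\\
&\nu_k<\mu_{m,k}+\tfrac14\Delta_{m,k}\le v_m-\tfrac34\Delta &&(k\in W_m).\label{eq:e}
\end{align}

\emph{Step 1: the best arm of $\nu$ is $a_h$.} For $k\ne a_h$,
\eqref{eq:a}--\eqref{eq:c} give
\[
\nu_k<v_h-\Delta_{h,k}/4\le v_h-\Delta/4<\nu_{a_h}.
\]
It remains to rule out $a_h\ne a_m$, so suppose that this holds.

\emph{Step 2: $h$ is a rival of $m$.} By \eqref{eq:a} and \eqref{eq:b},
\[
\nu_{a_h}-\nu_{a_m}>\tfrac34\Delta_{h,a_m}-\tfrac14\Delta\ge\tfrac12\Delta_{h,a_m},
\qquad
\nu_{a_m}-\mu_{m,a_h}>\Delta_{m,a_h}-\tfrac14\Delta\ge\tfrac34\Delta_{m,a_h}.
\]
Adding these and applying \eqref{eq:d} with $k=a_h$,
\[
\tfrac12\Delta_{h,a_m}+\tfrac34\Delta_{m,a_h}<\nu_{a_h}-\mu_{m,a_h}
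<\tfrac14\Delta_{m,a_h}+\tfrac14\kappa\Delta .
\]
Thus $\Delta_{h,a_m}\le\kappa\Delta$. Now \eqref{eq:b} gives
$|\nu_{a_m}-\mu_{h,a_m}|<\Delta/4$, and with \eqref{eq:a} we get
$\mu_{h,a_m}>v_m-\Delta/2$. This verifies \eqref{eq:rival}.

\emph{Step 3: the witness arm gives a contradiction.} Consider the arm selected for $h$
in $W_m$. If it is $a_h$, then \eqref{eq:e} and \eqref{eq:a} give
$\nu_{a_h}<\nu_{a_m}$, contrary to Step 1. Otherwise it is $a_l$, where $l<m$ and $h$
is a rival of $l$. Then $a_l\in\B^{(-h)}$ and $\Delta_{h,a_l}\le\kappa\Delta$. By
\eqref{eq:b}, \eqref{eq:rival} and the ordering of the bandits,
\[
\nu_{a_l}>\mu_{h,a_l}-\tfrac14\Delta\ge v_l-\tfrac34\Delta\ge v_m-\tfrac34\Delta .
\]
This contradicts \eqref{eq:e}.
\end{proof}

\subsection{Intermediate Results on Algorithm \ref{alg:main}}
From now on, $\theta$ is the true instance. Call a rule \emph{sound} if there is an
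$\eta\le\Delta$ such that every allocation it returns is an $\eta$-certificate for its
input. In the analysis we let the four stages finish even if they last beyond time $T$.
This can only increase the regret.

\begin{lemma}\label{lem:sound}
Under a sound rule, the probability that some agent commits to a suboptimal arm is at
most $1/T$.
\end{lemma}
\begin{proof}
If any agent commits, then all agents passed. In particular they were all ready, and
computed the same $\hat\theta$ and $x$. Condition on the history before Stage 3, and
assume that all agents are ready and $a(\hat\theta)\ne a(\theta)$. It suffices to bound
the conditional probability that all pass.

Put $d=\hat\theta-\theta$. Soundness gives $\|d\|_x\ge\sqrt2$. If all agents pass, then
$\|\bar\theta-\hat\theta\|_x\le\sqrt2/H$, and by Cauchy--Schwarz
\[
V:=\frac{\langle d,\bar\theta-\theta\rangle_x}{\|d\|_x}
\ge\|d\|_x-\|\bar\theta-\hat\theta\|_x\ge\sqrt2\,(1-1/H).
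\]
Conditionally, the entries of $\bar\theta-\theta$ are independent, centered and
subgaussian with variance proxies $1/s^{(i)}_k$. So $V$ is subgaussian with variance
proxy
\[
\frac1{\|d\|_x^2}\sum_{i,k}\frac{(x^{(i)}_kd^{(i)}_k)^2}{s^{(i)}_k}
\le\frac{(1-1/H)^2}{\log T}.
\]
The probability that $V\ge\sqrt2(1-1/H)$ is therefore at most $e^{-\log T}$.
\end{proof}

Let $\Good$ be the event that every sample mean computed in Stages 1 and 3 is within
$H^{-3}$ of the true mean, and that in every window each agent other than the owner
contacts the owner at least once. Let $t_0$ be the time at which Stage 4 ends.

\begin{lemma}\label{lem:good}
We have $\Pb(\Good^c)\le8N^3Ke^{-H/2}$ and $t_0\le2(N^3KH^{11})^\beta$.
\end{lemma}
\begin{proof}
Since $b\le3KH+N$, there are $N(2b+1)\le4N^2KH$ windows. A given agent misses the owner
of a given window with probability $(1-\frac1{N-1})^{NH}\le e^{-H}$. There are at most
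$2NK$ sample means. Each uses at least $H^7$ new samples, whose number is fixed before
the stage begins, so it errs by more than $H^{-3}$ with probability at most
$2e^{-H/2}$. As $H\le e^{H/2}$,
\[
\Pb(\Good^c)\le4N^3KHe^{-H}+4NKe^{-H/2}\le8N^3Ke^{-H/2}.
\]
The windows contain at most $4N^3KH^2$ communication times. Stages 1 and 3 contain at
most $6KH^{11}$, because the $A_j$ are distinct integers. Hence $t_0=A_j$ for some
$j\le4N^3KH^2+6KH^{11}\le N^3KH^{11}$.
\end{proof}

Put $H_0=100NK/\Delta$, and call $\hat\theta\in\overline\Theta$ \emph{accurate} if
$\|\hat\theta-\theta\|_\infty\le3H^{-3}$. If $H\ge H_0$, then $6H^{-3}\le\Delta/H$.
Every accurate $\hat\theta$ then lies in $\Theta$ and satisfies
\begin{equation}\label{eq:gaps}
a(\hat\theta)=a(\theta),\qquad
(1-1/H)\Delta^{(i)}_k\le\hat\Delta^{(i)}_k\le(1+1/H)\Delta^{(i)}_k
\quad\text{for all }i,k .
\end{equation}

\begin{prop}\label{prop:decomp}
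Let the rule be sound, and let $g=C_\beta(NK/\Delta)^{14\beta}$ with $C_\beta$ large
enough. If $H<H_0$, then $\E[R^{(i)}_T]\le g$.

If $H\ge H_0$, suppose that on every accurate input the rule returns an allocation with
entries at most $H^3$. Then on $\Good$ all agents are ready and $\hat\theta$ is
accurate, and
\[
\E[R^{(i)}_T]\le\frac{\log T}{(1-1/H)^2}\,
\E\Big[\mathbf 1_{\Good}\sum_kx^{(i)}_k\Delta^{(i)}_k\Big]+3KH^7+g .
\]
\end{prop}
\begin{proof}
Let $F=t_0+19KH^8/\Delta$. By Lemma \ref{lem:good}, $F\le3(N^3KH^{11})^\beta/\Delta$.
The regret up to time $t_0$ is at most $t_0$. Afterwards, the agent either commits or
starts UCB afresh. By \eqref{eq:ucb} and Lemma \ref{lem:sound}, every event
$\mathcal E$ determined by time $t_0$ satisfies
\begin{equation}\label{eq:crude}
\E[\mathbf 1_{\mathcal E}R^{(i)}_T]\le F\,\Pb(\mathcal E)+1 .
\end{equation}
If $H<H_0$, take $\mathcal E$ to be the whole space, and note that $F+1\le g$.

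Now let $H\ge H_0$. On $\Good$, every bit is heard and
$\|\tilde\theta-\theta\|_\infty\le\frac32H^{-3}$. Since $\theta\in\overline\Theta$, we
also have $\|\hat\theta-\tilde\theta\|_\infty\le\frac32H^{-3}$. So $\hat\theta$ is
accurate, all agents are ready, and all default arms are optimal. Each test statistic
is at most
\[
KH^3(4H^{-3})^2=16KH^{-3}\le2/(NH^2).
\]
Thus all agents pass, and by \eqref{eq:gaps} they commit to their best arms. On $\Good$,
regret arises only from the prescribed plays in Stages 1 and 3, and is at most
\[
K(2H^7+1)+(1-1/H)^{-2}\log T\sum_kx^{(i)}_k\Delta^{(i)}_k .
\]
By \eqref{eq:crude} and Lemma \ref{lem:good}, the event $\Good^c$ contributes at most
$1+24N^{3+3\beta}K^{1+\beta}\Delta^{-1}H^{11\beta}e^{-H/2}$. This is at most $g$,
because $H^{11\beta}e^{-H/2}$ is bounded in terms of $\beta$ alone.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}
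The witness rule is sound by Proposition \ref{prop:cert}. If $H<H_0$, Proposition
\ref{prop:decomp} proves the theorem with all $u_k=0$. Let $H\ge H_0$. On an accurate
input, the entries of \eqref{eq:alloc} are at most
$32/\Delta(\hat\theta)^2\le33/\Delta^2\le H^3$. So the second part of Proposition
\ref{prop:decomp} applies.

Fix $i\in\I_m$ and work on $\Good$. The partition used for $\hat\theta$ need not be the
true one. However, by \eqref{eq:gaps}, $\hat\theta$ has the same set $\B$ and gives
agent $i$ the best arm $a_m$. Let $W\subset\B^{(-m)}$ be the witness set used by agent
$i$, and let $\hat w_k$ be the numbers of Lemma \ref{lem:count} for $\hat\theta$. Then
$|W|\le2\sqrt M+\hat w_{a_m}$. By \eqref{eq:alloc} and \eqref{eq:gaps},
\[
(1-1/H)^2\sum_kx^{(i)}_k\Delta_{m,k}\le\frac4n\sum_{k\notin\B}\frac1{\Delta_{m,k}}
+\frac{32}r\Bigg[\sum_{k\in W}\frac1{\Delta_{m,k}}
+\sum_{k\in\B^{(-m)}\setminus W}
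\frac{\Delta_{m,k}}{\max\{\Delta_{m,k},\kappa\Delta\}^2}\Bigg].
\]
Each term of the last sum is at most $1/\Delta_{m,k}$. It is also at most
$1/(\kappa\Delta)$ and, since $\Delta_{m,k}\le1$, at most $1/(\kappa\Delta)^2$. Hence it
is at most $1/(\rho\Delta)$. The bracket is therefore bounded by both
\[
\sum_{k\in\B^{(-m)}}\frac1{\Delta_{m,k}}\qquad\text{and}\qquad
\frac{M/\rho+2\sqrt M+\hat w_{a_m}}{\Delta}.
\]
Set $u_k=\E[\mathbf 1_{\Good}\hat w_k]$, so that $\sum_ku_k\le M$. Since $H\ge100$, we
have $(1-1/H)^{-4}\le1.05$. Proposition \ref{prop:decomp} now gives the claimed bound
with $4.2$ in place of $5$, plus the term $3KH^7$. Finally,
$\log T\ge(H-2)^8\ge H^8/2$ and $H\ge100NK$, so
\[
3KH^7\le\frac{0.8}{N}\log T\le\frac{0.8}{n}\sum_{k\ne a_m}\frac{\log T}{\Delta_{m,k}}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:group}}
Sum Theorem \ref{thm:main} over the agents, using the second entry of the minimum. We
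have $N/n\le M/c_1$ and, since $c_1\le1$,
\[
\frac N{r\rho}=\min\Big\{\frac N{\sqrt{rn}},\frac N{n\Delta}\Big\}
\le\frac M{c_1}\min\Big\{\sqrt{\frac N{Mr}},\frac1\Delta\Big\}.
\]
Each arm is best for at most $qc_2N/M$ agents, so $\sum_iu_{a^{(i)}}\le c_2qN$. \qed

\section{Proofs of Theorem \ref{thm:exact} and Proposition \ref{prop:generic}}
\label{app:exact}
\subsection{Intermediate Results}
By Proposition \ref{prop:cert}, the program \eqref{eq:cstar} is feasible, so
$C^*(\theta)<\infty$. The entries $y^{(i)}_{a^{(i)}}$ affect neither its objective nor
its constraints, and we take them to be zero.

\begin{lemma}\label{lem:lift}
Let $y$ be feasible in \eqref{eq:cstar} and let $\gamma>0$. Put
$z^{(i)}_k=(1+\gamma)^2y^{(i)}_k$ for $k\ne a^{(i)}$, and $z^{(i)}_{a^{(i)}}=H^3$. For
all large $H$, the allocation $z$ is a $(1/H)$-certificate for every accurate
$\hat\theta$.
\end{lemma}
\begin{proof}
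Let $\zeta=2H^{-3/2}$. Take $H\ge H_0$ so large that $2\zeta$ is smaller than $1/H$ and
than every nonzero difference $|v_m-v_h|$. Let $\hat\theta$ be accurate, and let
$\lambda\in\Theta$ satisfy $\Delta(\lambda)\ge1/H$ and
$a(\lambda)\ne a(\hat\theta)=a(\theta)$.

If $\lambda$ and $\hat\theta$ differ by at least $\sqrt2H^{-3/2}$ in some entry
$(i,a^{(i)})$, then $\|\hat\theta-\lambda\|_z^2\ge2$, as required. Otherwise,
\[
\big|\lambda^{(i)}_{a^{(i)}}-\theta^{(i)}_{a^{(i)}}\big|
\le\sqrt2H^{-3/2}+3H^{-3}\le\zeta\qquad\text{for all }i .
\]
Fix an admissible partition representing $\lambda$. For each class $J$ and each
$i\in J$, replace entry $a^{(i)}$ of the common row of $J$ by $\theta^{(i)}_{a^{(i)}}$.
These replacements are consistent. Indeed, if two agents of $J$ have the same best arm
under $\theta$, their best means differ by at most $2\zeta$ and hence are equal.

The resulting matrix $\lambda'$ lies in $\overline\Theta$, and
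$\|\lambda'-\lambda\|_\infty\le\zeta$. As $2\zeta<\Delta(\lambda)$, it has the same
unique best arms as $\lambda$. Thus $\lambda'\in\Conf(\theta)$, and
\[
\frac{\|\hat\theta-\lambda\|_z}{1+\gamma}\ge\|\hat\theta-\lambda\|_y
\ge\|\theta-\lambda'\|_y-(\zeta+3H^{-3})\Big(\sum_{i,k}y^{(i)}_k\Big)^{1/2}.
\]
The first term on the right is at least $\sqrt2$. The second tends to zero and does not
depend on $\hat\theta$ or $\lambda$. So the right side is at least $\sqrt2/(1+\gamma)$
for all large $H$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:exact}}
Fix $y$ and $\gamma$ as in Lemma \ref{lem:lift}, and let $T$ be large. Then
$1/H\le\Delta$, so the cheapest rule is sound. The entries of $z$ are at most $H^3$.
Hence on every accurate input the rule succeeds, and returns an $x$ that costs no more
than $z$ under the estimated gaps. By \eqref{eq:gaps},
\[
\sum_{i,k}x^{(i)}_k\Delta^{(i)}_k
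\le\frac{1+1/H}{1-1/H}\,(1+\gamma)^2\sum_{i,k}y^{(i)}_k\Delta^{(i)}_k .
\]
Sum Proposition \ref{prop:decomp} over the agents. Since $H^7=o(\log T)$,
\[
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}
\le(1+\gamma)^2\sum_{i,k}y^{(i)}_k\Delta^{(i)}_k .
\]
Let $\gamma\to0$ and take the infimum over $y$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}
For $i\in\I_m$ and $k\ne a_m$, set $y^{(i)}_k=2/(n\min\{\Delta_{m,k},\sigma\}^2)$.
Since $|\I_m|/n\le c_2/c_1$, it suffices to show that $y$ is feasible.

Suppose that $\lambda\in\Conf(\theta)$ and $\|\theta-\lambda\|_y^2<2$. Choose $m$ and
$i\in\I_m$ such that row $i$ of $\lambda$, denoted $\nu$, has a best arm other than
$a_m$. At least $n$ agents have row $\nu$, so one of them, say in $\I_h$, contributes
less than $2/n$ to $\|\theta-\lambda\|_y^2$. Thus
\[
|\nu_k-\mu_{h,k}|<\min\{\Delta_{h,k},\sigma\}\qquad(k\ne a_h).
\]
Also $\nu_{a_h}=v_h$ and $\nu_{a_m}=v_m$, because $\lambda\in\Conf(\theta)$. It follows
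that $a_h$ is the best arm of $\nu$, so $a_h\ne a_m$. Taking $k=a_m$ gives
$|v_m-\mu_{h,a_m}|<\sigma$, a contradiction. \qed

\section{Proofs of Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem \ref{thm:lower}}
This is the usual change of measure argument \cite{GL,LS}. Let $y_T$ be the allocation
with entries $\E_\theta[T^{(i)}_k]/\log T$, and fix $\lambda\in\Conf(\theta)$. Let
$\Pb_\theta$ and $\Pb_\lambda$ be the laws of the joint history of all agents. Given
the past, the actions, contacts and messages have the same conditional law under both.
Only the rewards contribute to the chain rule for relative entropy, so
\[
\mathrm{KL}(\Pb_\theta,\Pb_\lambda)=\tfrac12\|\theta-\lambda\|_{y_T}^2\log T .
\]
Choose an agent $i$ whose best arm differs between the two instances, and let
$\mathcal E=\{T^{(i)}_{a^{(i)}}\le T/2\}$. The Bretagnolle--Huber inequality
\cite[Theorem 14.2]{LS} states that
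$\Pb_\theta(\mathcal E)+\Pb_\lambda(\mathcal E^c)
\ge\frac12e^{-\mathrm{KL}(\Pb_\theta,\Pb_\lambda)}$. Therefore
\[
\E_\theta[\Reg(T)]+\E_\lambda[\Reg(T)]
\ge\frac T4\min\{\Delta(\theta),\Delta(\lambda)\}\,
e^{-\mathrm{KL}(\Pb_\theta,\Pb_\lambda)} .
\]
The left side is $o(T^\gamma)$ for every $\gamma>0$. Hence
\begin{equation}\label{eq:change}
\liminf_{T\to\infty}\|\theta-\lambda\|_{y_T}^2\ge2
\qquad\text{for every }\lambda\in\Conf(\theta).
\end{equation}
We may assume that $\liminf\E_\theta[\Reg(T)]/\log T$ is finite. Along a sequence
attaining it, the entries of $y_T$ at suboptimal arms are bounded, so they converge
along a subsequence. The other entries do not enter \eqref{eq:change}. The limit is
thus feasible in \eqref{eq:cstar}, and its cost equals the limit inferior. This proves
the bound. The last assertion follows from Theorem \ref{thm:exact}, which also shows
that the algorithm is uniformly efficient. \qed

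\subsection{Proof of Theorem \ref{thm:worst}}
In each instance below, every bandit has $s=N/(Mr)$ teams. By assumption, moving one
team to another bandit gives an admissible partition. For $y$ feasible in
\eqref{eq:cstar}, write $Y_{m,k}=\sum_{i\in\I_m}y^{(i)}_k$.

\medskip\noindent{\bf The term $MK$:}
Let $\mu_{m,m}=\frac12$ and $\mu_{m,k}=\frac12-\delta$ for $k\ne m$. Raising one
suboptimal mean $\mu_{m,k}$ to $\frac12+\epsilon$ gives a member of $\Conf(\theta)$, so
$(\delta+\epsilon)^2Y_{m,k}\ge2$. Letting $\epsilon\to0$, we recover the bound of
\cite[Theorem 7]{CVSS} for this instance:
\begin{equation}\label{eq:l1}
C^*(\theta)\ge\frac{2M(K-1)}\delta\ge\frac{MK}\delta .
\end{equation}

\noindent{\bf The middle term:}
Let $D=\min\{\sqrt s\,\delta,\frac12\}$, so that $D\ge\delta$. Call an index \emph{low}
if it is at most $\lfloor M/2\rfloor$, and \emph{high} otherwise. Set
\[
\mu_{m,m}=\begin{cases}\frac12,&m\text{ low},\\ \frac12+D,&m\text{ high},\end{cases}
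\qquad
\mu_{m,k}=\begin{cases}\frac12-\delta,&k\text{ low},\\ \frac12-D,&k\text{ high},
\end{cases}\quad(k\ne m).
\]
Then $a_m=m$, and all gaps are at least $\delta$. Fix a low bandit $l$, a high bandit
$h$ and a team $Z\subset\I_l$. Raise $\mu_{h,l}$ to $\frac12$ and move $Z$ to bandit
$h$. The rows of $\I_h$ change only at arm $l$, by $\delta$. The rows of $Z$ change
only at arm $h$, by $2D$, and their best arm becomes $h$. The new instance lies in
$\Conf(\theta)$, so
\[
\delta^2Y_{h,l}+4D^2\sum_{i\in Z}y^{(i)}_h\ge2 .
\]
Average over the $s$ teams in $\I_l$ and use $D^2/s\le\delta^2$. This gives
$Y_{h,l}+Y_{l,h}\ge1/(2\delta^2)$. Both $\Delta_{h,l}$ and $\Delta_{l,h}$ are at least
$D$. There are $\lfloor M^2/4\rfloor\ge M^2/5$ pairs $(l,h)$, and they involve disjoint
variables. Hence
\begin{equation}\label{eq:l2}
C^*(\theta)\ge\frac{M^2D}{10\delta^2}
\ge\frac{M^2}{20\delta}\min\Big\{\sqrt s,\frac1\delta\Big\}.
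\end{equation}

\noindent{\bf Instances from points and lines:}
Let $\mathcal P$ be a set of points and $\mathcal L$ a family of subsets of it, called
lines, such that two points lie on at most one common line. Let $t\in[q]$ satisfy
$|\mathcal P|+t|\mathcal L|\le M$. Give each point and each line its own arm, and
define the following bandits.
\begin{itemize}
\item For each line $\ell$, there are $t$ bandits with mean $\frac12$ at arm $\ell$.
\item For each point $p$, there is one bandit with mean $\frac12+\delta$ at arm $p$ and
mean $\frac12$ at every line through $p$.
\item Each remaining bandit has mean $\frac12$ at a new arm of its own.
\end{itemize}
All other means are $\frac12-\delta$. This uses at most $M\le K$ arms. The smallest gap
is $\delta$, and no arm is best for more than $t$ bandits.

Let $Z$ be a team learning a bandit of the line $\ell$, and let $p\in\ell$. Moving $Z$
to the bandit of $p$ changes its best arm but not its mean at arm $\ell$, so the new
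instance lies in $\Conf(\theta)$. The rows of $Z$ change by at most $2\delta$, and only
on the arms
\[
E_p=\{p\}\cup\{\ell'\in\mathcal L:\ p\in\ell',\ \ell'\ne\ell\}.
\]
Hence $\sum_{i\in Z}\sum_{k\in E_p}y^{(i)}_k\ge1/(2\delta^2)$. The sets $E_p$ for
$p\in\ell$ are disjoint, since no other line contains two points of $\ell$. All their
arms have gap $\delta$ for $Z$. Therefore
\begin{equation}\label{eq:team}
\sum_{i\in Z}\sum_ky^{(i)}_k\Delta^{(i)}_k\ge\frac{|\ell|}{2\delta}.
\end{equation}

\noindent{\bf The term $N\sqrt M/r$:}
Let $f$ be the largest power of two with $2f^2\le M$, so that $M<8f^2$. Take $t=1$, the
$f^2$ points of the plane over the field with $f$ elements, and its $f^2$ non-vertical
lines. (If $f=1$, take one point on one line.) Every line has $f$ points. Summing
\eqref{eq:team} over $f^2s$ teams gives
\begin{equation}\label{eq:l3}
C^*(\theta)\ge\frac{f^3s}{2\delta}\ge\frac{N\sqrt M}{46\,r\delta}.
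\end{equation}

\noindent{\bf The term $Nq/r$:}
Let $t=\min\{q,\lfloor M/2\rfloor\}$, so that $t\ge q/3$. Take $\lfloor M/(2t)\rfloor$
disjoint lines with $t$ points each. There are $t\lfloor M/(2t)\rfloor\ge M/4$ line
bandits, so \eqref{eq:team} gives
\begin{equation}\label{eq:l4}
C^*(\theta)\ge\frac{Ms}4\cdot\frac t{2\delta}\ge\frac{Nq}{24\,r\delta}.
\end{equation}

\noindent{\bf Conclusion:}
All four instances belong to the class in (i). If $C$ is the largest of their values of
$C^*$, then \eqref{eq:l1}, \eqref{eq:l2}, \eqref{eq:l3} and \eqref{eq:l4} give
$\Psi(\delta,q)\le(1+20+46+24)C=91C$. This proves (i).

For (ii), take $t=1$ and a single line with $M-1$ points, and let $m$ be the bandit of
that line. By \eqref{eq:change}, the inequality for each $E_p$ holds for $y_T$ in the
limit inferior. Adding these $M-1$ inequalities, as in \eqref{eq:team}, proves (ii).
\qed
\end{appendices}
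\end{document}
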